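# A direct proof of Kazmi's convergence theorem for split nonconvex variational inequalities, with a corrected step size condition

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of Kazmi's convergence theorem for the split nonconvex variational inequality problem. The theorem concerns a solvable problem on uniformly prox-regular sets, with strongly monotone Lipschitz mappings, a linear operator taking the first set into the second, and steps that are short relative to the radii of prox-regularity. It is false as printed, because one step size interval is miscalculated, and we give a counterexample. We prove the theorem with this interval corrected, under weaker step restrictions and with an improved linear rate. The proof uses a single inner product identity in place of the normal cone inclusions, the fixed point reformulation, and the Lipschitz continuity of the projection.

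**MSC:** Primary 47J20, 65K15; Secondary 49J52

**Keywords:** Split variational inequality; Prox-regular set; Projection method; Linear convergence

## Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $f:H_1\to H_1$ and $g:H_2\to H_2$ be mappings, and let $A:H_1\to H_2$ be a bounded linear operator with adjoint $A^*$. For nonempty closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$, the *split convex variational inequality problem* (SCVIP) of Censor et al. [1] asks for $x^*\in C$ with $Ax^*\in Q$ and

$$\langle f(x^*),x-x^*\rangle\ge 0,\quad\forall x\in C,\tag{1a}$$

$$\langle g(Ax^*),y-Ax^*\rangle\ge 0,\quad\forall y\in Q.\tag{1b}$$

Kazmi [2] extended this problem to uniformly prox-regular sets and proposed a method with three projections per iteration. Projection methods for a single variational inequality on such a set had been studied earlier; see [3]. The main result of [2], its Theorem 1, asserts strong convergence of the method. The proof there rewrites the problem as two normal cone inclusions and converts these into fixed point equations by identifying the projection with a resolvent. It then invokes the theorem that the projection is Lipschitz continuous near a prox-regular set. Kazmi's later papers [4,5] use the same fixed point scheme for convex sets. We know of no other proof in the nonconvex case.

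In this paper, we show that all three of these ingredients can be omitted. We compare each projected point directly with the solution, by inserting it into the variational inequality. The resulting estimate, Lemma 1, follows at once from the definitions and covers all three steps of the method.

One correction is unavoidable. The proof in [2] ends with a contraction condition, numbered (13) there, but the step size interval printed in the theorem does not imply that condition. Example 1 below shows that the printed statement is false. We prove the theorem on the whole range given by the contraction condition, and on a somewhat larger one. For convex sets, the correct form of the interval already appears in [4, Corollary 3.1] and [5, Corollary 3.4].

The ideas we use have earlier sources. Lemma 1 adapts the classical device of adding two normal inequalities, which underlies the regularity theory of projections in [6-8]. Here one of the two is the variational inequality itself. Estimate (5) is standard; see [9]. The order of the three estimates, and the decomposition used in the last of them, are those of [2].

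We need only one notion from nonsmooth analysis. For a nonempty closed subset $K$ of a real Hilbert space $H$, let $P_K(t)$ be the set of points of $K$ nearest to $t$.

**Definition 1.** Let $r\in(0,+\infty]$. The set $K$ is *uniformly $r$-prox-regular* if

$$\langle t-q,x-q\rangle\le\frac{\operatorname{dist}(t,K)}{2r}\|x-q\|^2,\quad\forall t\in H,\ q\in P_K(t),\ x\in K.\tag{2}$$

This is Definition 3 of [2], since the proximal normals at $q$ are by definition the positive multiples of the vectors $t-q$ with $q\in P_K(t)$. Closed convex sets satisfy (2) with $r=+\infty$, where $1/r=0$.

## Split nonconvex variational inequality problem

Let $r,s\in(0,+\infty)$. Let $C_r\subseteq H_1$ be uniformly $r$-prox-regular and $Q_s\subseteq H_2$ be uniformly $s$-prox-regular. The *split nonconvex variational inequality problem* (SNVIP) of [2] asks for $x^*\in C_r$ with $Ax^*\in Q_s$ and

$$\langle f(x^*),x-x^*\rangle+\frac{\|f(x^*)\|}{2r}\|x-x^*\|^2\ge0,\quad\forall x\in C_r,\tag{3a}$$

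$$\langle g(Ax^*),y-Ax^*\rangle+\frac{\|g(Ax^*)\|}{2s}\|y-Ax^*\|^2\ge0,\quad\forall y\in Q_s.\tag{3b}$$

The following two methods are Algorithms 1 and 3 of [2]. The parameters $\rho,\lambda,\gamma$ are positive throughout.

**Algorithm 1** (for SNVIP). Starting from $x_0\in C_r$, take, for $n\ge 0$,

$$y_n\in P_{C_r}(x_n-\rho f(x_n)),\tag{4a}$$

$$z_n\in P_{Q_s}(Ay_n-\lambda g(Ay_n)),\tag{4b}$$

$$x_{n+1}\in P_{C_r}(y_n+\gamma A^*(z_n-Ay_n)).\tag{4c}$$

Our proof applies to any choice of nearest points. Under the step restrictions of [2] there is exactly one choice; see Remark 1(1).

**Algorithm 2** (for SCVIP). Let $\alpha_n\in(0,1)$ with $\sum\alpha_n=+\infty$. Starting from $x_0\in H_1$, obtain $y_n$ and $z_n$ from (4a,b) with $C,Q$ in place of $C_r,Q_s$, and put

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n[y_n+\gamma A^*(z_n-Ay_n)].$$

**Definition 2.** Let $\alpha,\beta>0$. The mapping $f$ is *$\alpha$-strongly monotone* if $\langle f(x)-f(u),x-u\rangle\ge\alpha\|x-u\|^2$ for all $x,u$. It is *$\beta$-Lipschitz continuous* if $\|f(x)-f(u)\|\le\beta\|x-u\|$ for all $x,u$.

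When $f$ has both properties, expanding the square of the left side gives

$$\|x-u-\rho(f(x)-f(u))\|\le\sqrt{1-2\rho\alpha+\rho^2\beta^2}\,\|x-u\|.\tag{5}$$

## Results

Throughout this section, $f$ is $\alpha$-strongly monotone and $\beta$-Lipschitz continuous, and $g$ is $\sigma$-strongly monotone and $\mu$-Lipschitz continuous. Fix $r'\in(0,r)$ and $s'\in(0,s)$, and write

$$\delta=\frac r{r-r'},\qquad\eta=\frac s{s-s'},\qquad\kappa=\frac{2r}{2r-r'}<\delta,$$

$$\theta_1=\sqrt{1-2\rho\alpha+\rho^2\beta^2},\qquad\theta_2=\sqrt{1-2\lambda\sigma+\lambda^2\mu^2},\qquad d=\frac1{\delta^2(1+2\eta\theta_2)}.$$

The step restrictions of [2, Theorem 1] are, for all $n$,

$$\rho<\min\left\{\frac{r'}{1+\|f(x_n)\|},\frac{r'}{1+\|f(x^*)\|}\right\},\tag{6a}$$

$$\lambda<\min\left\{\frac{s'}{1+\|g(Ay_n)\|},\frac{s'}{1+\|g(Ax^*)\|}\right\},\tag{6b}$$

$$\gamma<\min\left\{\frac2{\|A\|^2},\frac{r'}{1+\|A^*(z_n-Ay_n)\|}\right\}.\tag{6c}$$

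The contraction condition reached in its proof is $\theta_1<d$. By completing the square, this is equivalent to

$$\alpha>\beta\sqrt{1-d^2},\qquad\left|\rho-\frac\alpha{\beta^2}\right|<\frac{\sqrt{\alpha^2-\beta^2(1-d^2)}}{\beta^2}.\tag{7}$$

The statement printed in [2] has $2\alpha$ in place of $\alpha$ throughout (7). This is the only correction we make.

**Lemma 1.** Let $K\subseteq H$ be uniformly $r$-prox-regular, where $r\in(0,+\infty]$. Suppose that $p\in K$ and $v\in H$ satisfy

$$\langle v,x-p\rangle+\frac{\|v\|}{2r}\|x-p\|^2\ge0,\quad\forall x\in K.\tag{8}$$

Then, for all $t\in H$ and $q\in P_K(t)$,

$$\left(1-\frac{\operatorname{dist}(t,K)+\|v\|}{2r}\right)\|q-p\|\le\|t+v-p\|.$$

*Proof.* We have

$$\begin{aligned}\|q-p\|^2&=\langle t+v-p,q-p\rangle+\langle t-q,p-q\rangle+\langle v,p-q\rangle\\&\le\|t+v-p\|\,\|q-p\|+\frac{\operatorname{dist}(t,K)}{2r}\|q-p\|^2+\frac{\|v\|}{2r}\|q-p\|^2,\end{aligned}$$

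by the Cauchy-Schwarz inequality, (2) with $x=p$, and (8) with $x=q$. Divide by $\|q-p\|$, the case $q=p$ being trivial. □

**Theorem 1.** Let $C_r,Q_s,f,g$ be as above, let $A(C_r)\subseteq Q_s$, and let $x^*$ solve SNVIP (3a,b). Suppose that $\gamma\|A\|^2\le2$ and that the sequences generated by Algorithm 1 satisfy, for all $n$,

$$\rho(\|f(x_n)\|+\|f(x^*)\|)\le2r',\tag{9a}$$

$$\lambda(\|g(Ay_n)\|+\|g(Ax^*)\|)\le2s',\tag{9b}$$

$$\gamma\|A^*(z_n-Ay_n)\|\le r'.\tag{9c}$$

Then

$$\|x_{n+1}-x^*\|\le\theta\|x_n-x^*\|,\qquad\theta:=\kappa\delta\theta_1(1+\gamma\|A\|^2\eta\theta_2).\tag{10}$$

If $\theta<1$, then $x_n\to x^*$, $y_n\to x^*$, and $z_n\to Ax^*$ strongly. In particular, these conclusions hold when the parameters satisfy (6a-c) and (7).

*Proof.* Apply Lemma 1 to (4a) with $p=x^*$ and $v=\rho f(x^*)$, so that (8) is (3a) multiplied by $\rho$. Since $x_n\in C_r$, the point being projected is within $\rho\|f(x_n)\|$ of $C_r$. Hence (9a) and (5) give

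$$\|y_n-x^*\|\le\delta\|x_n-x^*-\rho(f(x_n)-f(x^*))\|\le\delta\theta_1\|x_n-x^*\|.\tag{11}$$

Since $Ay_n\in Q_s$, the same argument applies to (4b) with $p=Ax^*$ and $v=\lambda g(Ax^*)$. By (3b) and (9b), it gives

$$\|z_n-Ax^*\|\le\eta\theta_2\|Ay_n-Ax^*\|\le\eta\theta_2\|A\|\,\|y_n-x^*\|.\tag{12}$$

For (4c), take $p=x^*$ and $v=0$, so that (8) is trivial. By (9c), the point being projected is within $r'$ of $y_n\in C_r$. Therefore

$$\begin{aligned}\|x_{n+1}-x^*\|&\le\kappa\|(I-\gamma A^*A)(y_n-x^*)+\gamma A^*(z_n-Ax^*)\|\\&\le\kappa(1+\gamma\|A\|^2\eta\theta_2)\|y_n-x^*\|,\end{aligned}$$

by (12) and because the self-adjoint operator $I-\gamma A^*A$ lies between $-I$ and $I$. With (11), this proves (10). When $\theta<1$, the three limits follow from (10)-(12).

Finally, (6a-c) imply (9a-c) and $\gamma\|A\|^2<2$, and (7) then gives $\theta\le\theta_1/d<1$. □

The rate obtained in [2] is $\delta^2\theta_1(1+\gamma\|A\|^2\eta\theta_2)$. The rate in (10) is this number multiplied by $\kappa/\delta=2/(1+\delta)<1$.

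The same lemma yields the convex result [2, Theorem 2], with the same correction; compare [4, Corollary 3.1].

**Theorem 2.** Let $C,Q$ be nonempty, closed, and convex, let $f,g$ be as above, and let $x^*$ solve SCVIP (1a,b). If $\gamma\|A\|^2\le2$ and $\theta_0:=\theta_1(1+\gamma\|A\|^2\theta_2)<1$, then the sequence $\{x_n\}$ of Algorithm 2 converges strongly to $x^*$.

*Proof.* For $r=+\infty$, the coefficient in Lemma 1 equals $1$ wherever $t$ lies. Thus (11) and (12) hold with $\delta=\eta=1$, without any assumption on the position of $x_n$ or $Ay_n$. As before, they give

$$\|y_n+\gamma A^*(z_n-Ay_n)-x^*\|\le\theta_0\|x_n-x^*\|.$$

Consequently,

$$\|x_{n+1}-x^*\|\le[1-\alpha_n(1-\theta_0)]\|x_n-x^*\|\le e^{-(1-\theta_0)(\alpha_0+\dots+\alpha_n)}\|x_0-x^*\|\to0.\qquad\square$$

We now show that the correction cannot be avoided.

**Example 1** (Theorem 1 of [2] fails as printed). Let $H_1=H_2=\mathbb R$, $r=s=10$, and

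$$C_r=Q_s=[-1,1]\cup\{21\}.$$

The left side of (2) is positive only when $q$ and $x$ lie on opposite sides of the gap $(1,21)$. In that case $|x-q|\ge2r$, so (2) holds.

Let $f=g=A=I$ and $\alpha=\beta=\sigma=\mu=1$. Then $x^*=0$ solves SNVIP (3a,b). Take

$$r'=s'=5,\qquad\rho=\tfrac12,\qquad\lambda=3,\qquad\gamma=1,\qquad x_0=1.$$

Algorithm 1 gives $y_n=x_n/2$ and $x_{n+1}=z_n=-x_n$, so $x_n=(-1)^n$ does not converge.

Nevertheless, all the printed hypotheses hold. Conditions (6a-c) read $\frac12<\frac52$, $3<\frac{10}3$, and $1<2$. Also $\delta=\eta=\theta_2=2$ and $d=\frac1{36}$, and the printed version of (7) reads

$$2>\sqrt{1-d^2},\qquad\left|\tfrac12-2\right|<\sqrt{3+d^2}.$$

Theorem 2 of [2] fails in the same way. With $C=Q=\mathbb R$, $\lambda=7$, $\alpha_n=\frac12$, and the same $f,g,A,\rho,\gamma,x_0$, Algorithm 2 gives $x_{n+1}=-x_n$.

**Remark 1.** Neither of the following observations is used in the proofs above.

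(1) *Under (6a-c), each step of Algorithm 1 has exactly one outcome.* We recall the classical argument. It suffices to show that $P_K(t)$ is a singleton when $K$ is uniformly $r$-prox-regular and $\operatorname{dist}(t,K)<r$. If $q_j\in P_K(t_j)$ and $q_k\in P_K(t_k)$, then $p=q_k$ and $v=q_k-t_k$ satisfy (8), by (2). Lemma 1 gives

$$\left(1-\frac{\operatorname{dist}(t_j,K)+\operatorname{dist}(t_k,K)}{2r}\right)\|q_j-q_k\|\le\|t_j-t_k\|.$$

Taking $t_j=t_k=t$ proves uniqueness. For any nonempty closed subset of a Hilbert space, the points that have a nearest point in it are dense [10]. We may therefore choose $t_j\to t$ and $q_j\in P_K(t_j)$. By the last inequality, $\{q_j\}$ is a Cauchy sequence, and its limit belongs to $P_K(t)$.

(2) *The corrected condition $\theta_1<d$ cannot be relaxed to $\theta_1<cd$ for any constant $c>1$.* Choose $0<\alpha\le\beta$, $\rho>0$, and $\tau\ge0$ with $1<\theta_1(1+2\tau)<c$. Let $H_1=H_2=C_r=Q_s=\mathbb C$, viewed as a real Hilbert space, and put

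$$\omega=\alpha+i\sqrt{\beta^2-\alpha^2},\quad f(x)=\omega x,\quad g=A=I,\quad\lambda=1+\tau,\quad\gamma=\frac{1+1/\theta_1}{1+\tau}<2.$$

With $\sigma=\mu=1$, we have $\theta_2=\tau$ and $|1-\rho\omega|=\theta_1$, and the solution is $x^*=0$. The iteration is

$$x_{n+1}=(1-\gamma\lambda)(1-\rho\omega)x_n=-\frac{1-\rho\omega}{\theta_1}\,x_n.$$

For $x_0=1$ we get $|x_n|=1$ for all $n$, so $x_n\not\to x^*$. The iterates are bounded, so (6a-c) hold for large $r'$ and $s'$. Letting $r,s\to+\infty$ then gives $d\to(1+2\tau)^{-1}$, so $\theta_1<cd$ for large $r$ and $s$.
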